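# Step Sizes Alone Accelerate the Randomized Average Block Gauss–Seidel–Kaczmarz Method for Full-Rank Inconsistent Factorized Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The BRGS-RK method of Zhang, Wu and Wei solves an inconsistent system $UVx=b$ by interlacing pseudoinverse-free block steps on the two factors. With a constant step size, its worst-case iteration count is at least linear in a block condition number $K$. We show that a prescribed sequence of step sizes, indexed by Farey fractions, lowers the exponent of $K$. The blocks, the sampling and the updates are unchanged. Suppose that $U$ has full column rank, $V$ has full row rank, there are at least two blocks, and $1/\nu$ is the smallest block probability. Then relative mean-square error $\varepsilon$ is reached in $O\big((K\log(1+\nu))^{1/(1+\delta)}\log(K/\varepsilon)\big)$ iterations, where $\delta=1/(16\sqrt\nu)$. Not knowing $K$ costs a factor $O(\log^2K)$. For equiprobable blocks, no prescribed sequence can replace $\delta$ by more than $\frac2\pi\arcsin\nu^{-1/2}$ in the worst case, so the order of $\delta$ is optimal. This limiting value is attained when distinct blocks are orthogonal. The gain is asymptotic in $K$, and the constants in the general bound are large.

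**Keywords:** factorized linear system, randomized average block Gauss–Seidel, randomized average block Kaczmarz, long step sizes, Farey fractions

**MSC:** 65F10, 65F20, 68W20

## 1. Introduction

We study the least-norm least-squares solution of the possibly inconsistent system

$$UVx=b, \tag{1}$$

where $U\in\mathbb R^{m\times k}$ has full column rank and $V\in\mathbb R^{k\times n}$ has full row rank. To avoid forming $UV$, one alternates between the subsystems

$$Uy=b \qquad\text{and}\qquad Vx=y. \tag{2}$$

Ma, Needell and Ramdas [1] introduced this interlacing with Kaczmarz-type steps. Zhao, Wang and Zhang used Gauss–Seidel steps for the first subsystem [2] and developed average block Kaczmarz variants [3]. Du [4] treated regularized problems. Zhang, Wu and Wei [5] combined average block Gauss–Seidel and average block Kaczmarz steps into the BRGS-RK method. Their Theorem 1 uses a constant step size, and its convergence factor is never below $1-4/K$, with $K$ defined in (3). Example 1 below shows that no constant step size can do better in the worst case.

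With exact gradients, varying the step size is known to help. Examples are Young's Chebyshev steps [6], their stable fractal orderings studied in [7], and the silver schedule of Altschuler and Parrilo [8]. With random blocks, a long step also amplifies the sampling error. The closest earlier result is that of Necoara [9, Theorem 5.1], whose Chebyshev steps accelerate the average block Kaczmarz method in the sense of $\|\mathbb E(x_t-x_\star)\|^2$. This does not control $\mathbb E\|x_t-x_\star\|^2$, and the mean-square iteration bounds in [9] are linear in the block condition number. Kelner et al. [10] interleave long and short stochastic steps, but need clustered spectra, a distributional assumption and large batches. Bai, Zeng and Zhou [11] and Bai and Zhou [12] adapt silver steps to stochastic gradients, using a two-step schedule and a silver prefix followed by short steps, respectively.

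We prove the following for the BRGS-RK iteration.

- A schedule built from Farey fractions lowers the exponent of $K$ in the mean-square iteration count from $1$ to $1/(1+\delta)$, with $\delta=1/(16\sqrt\nu)$. This holds for all full-rank factors as above and every partition into at least two blocks (Theorem 1).
- On an explicit system with equiprobable blocks, every deterministic schedule has exponent at least $1/(1+\delta_*)$, where $\delta_*=\frac2\pi\arcsin\nu^{-1/2}<12\delta$ (Theorem 2).
- The exponent $1/(1+\delta_*)$ is attained whenever distinct blocks are orthogonal (Theorem 3). It equals $2/3$ for two equiprobable blocks.

To our knowledge, Theorem 1 is the first mean-square bound with an exponent below one for a momentum-free average block method on a fixed partition with an arbitrary spectrum. Momentum methods [13] carry an additional iterate and solve one subsystem with $s$ blocks in $O(\sqrt{sK}\log(K/\varepsilon))$ iterations. We do not improve on that bound. Theorem 2 shows that prescribed step sizes cannot reach it.

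Section 2 fixes the notation and recalls the method. Section 3 presents the schedule and its convergence theorem. Section 4 treats the extremal examples, and Section 5 concludes.

## 2. Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. Logarithms are natural. Put $y_\star=U^\dagger b$ and $x_\star=V^\dagger y_\star=(UV)^\dagger b$.

Let $\{J_1,\dots,J_s\}$ be a partition of $\{1,\dots,k\}$ with $s\ge2$. Set $U_j=U_{:,J_j}$, $V_j=V_{J_j,:}$ and

$$p_j=\frac{\|U_j\|_F^2}{\|U\|_F^2},\qquad p'_j=\frac{\|V_j\|_F^2}{\|V\|_F^2}.$$

Our bounds involve three parameters:

$$\mu=\max_j\max\Big\{\frac{\|U_j\|^2}{\|U_j\|_F^2},\frac{\|V_j\|^2}{\|V_j\|_F^2}\Big\},\quad K=\mu\max\Big\{\frac{\|U\|_F^2}{\sigma_{\min}^2(U)},\frac{\|V\|_F^2}{\sigma_{\min}^2(V)}\Big\},\quad \nu=\max_j\max\Big\{\frac1{p_j},\frac1{p'_j}\Big\}. \tag{3}$$

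Thus $\nu\ge s\ge 2$, with $\nu=s$ for equiprobable blocks. Algorithm 1 is the method of [5], where $\alpha_t$ is a constant in $(0,2/\mu)$.

**Algorithm 1** The BRGS-RK method with step sizes $\alpha_t$

Input: $U$, $V$, $b$, the partition, $y_0\in\mathbb R^k$ and $x_0\in\operatorname{range}(V^\top)$.

1. For $t=1,2,\dots$, do.
2. Draw $j$ with probability $p_j$ and $i$ with probability $p'_i$, independently of each other and of the past.
3. Set $y_t=y_{t-1}+\alpha_t I_{:,J_j}U_j^\top(b-Uy_{t-1})/\|U_j\|_F^2$.
4. Set $x_t=x_{t-1}+\alpha_t V_i^\top(y_t^{J_i}-V_ix_{t-1})/\|V_i\|_F^2$.
5. End For.

We put both error recursions in a common form. Let

$$h_t=\mu\alpha_t,\qquad M=\frac{U^\top U}{\mu\|U\|_F^2},\qquad N=\frac{VV^\top}{\mu\|V\|_F^2}.$$

Let $E_j$ be the coordinate projector onto $J_j$. For the indices drawn at iteration $t$, put $\Xi_t=E_j/p_j$ and $\Xi'_t=E_i/p'_i$. Write $e_t=y_t-y_\star$ and $x_t-x_\star=V^\top z_t/(\mu\|V\|_F^2)$. Since $U^\top(b-Uy_\star)=0$ and $Vx_\star=y_\star$,

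$$e_t=(I-h_t\Xi_tM)e_{t-1},\qquad z_t=(I-h_t\Xi'_tN)z_{t-1}+h_t\Xi'_te_t. \tag{4}$$

The definitions give

$$\mathbb E\,\Xi_t=I,\qquad \mathbb E\,\Xi_t^\top\Xi_t\preceq\nu I,\qquad \mathbb E\,\Xi_t^\top M\Xi_t=\sum_j\frac{E_jME_j}{p_j}\preceq I, \tag{5}$$

and the same holds for $(\Xi'_t,N)$. By (3), (5) and Jensen's inequality, the spectra of $M$ and $N$ lie in $[1/K,1]$. The last inequality in (5) then yields $p_j,p'_j\ge1/K$, so $\nu\le K$.

## 3. The BRGS-RK method with Farey step sizes

Fix

$$\delta=\frac1{16\sqrt\nu},\qquad \tau=\frac1{300\log(1+\nu)}.$$

Let $\mathcal F_Q$ be the increasing list of reduced fractions in $[0,1]$ with denominator at most $Q$. Call $a/q$ and $a'/q'$ *neighbors* if $|a'q-aq'|=1$. We use three classical facts [14, Chapter III].

- Consecutive members of $\mathcal F_Q$ are neighbors.
- Neighbors in $\mathcal F_Q$ with $q+q'>Q$ are consecutive.
- The mediant $(a+a')/(q+q')$ of two neighbors is reduced, lies between them and is a neighbor of both.

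**Algorithm 2** The Farey cycle of order $Q$

Output: a list $h_1,\dots,h_T$.

1. Traverse $\mathcal F_Q$ from $0/1$ to $1/1$.
2. Between consecutive fractions with denominators $q$ and $q'$, append $\lceil Q^2/(qq')\rceil$ *base steps* of size $\tau$.
3. At each fraction with denominator $q\ge2$, append one *Farey step* of size $4\delta\tau(Q/q)^{2+2\delta}$.

We call $H=\tau Q^{2+2\delta}$ the *horizon* of the cycle. The gaps of $\mathcal F_Q$ have lengths $1/(qq')$, which sum to one, and there are at most $1+Q(Q-1)/2$ of them. Hence

$$T\le2Q^2. \tag{6}$$

We will see that the steps sum to at least $4^{-\delta}H$, which grows faster than $T$. The ordering matters because the fractions near one with a small denominator have large denominators. Each long step is therefore surrounded by much shorter ones, which damp its sampling error.

Three lemmas make this precise. Define

$$c=\frac{9\nu}8,\qquad w(\lambda)=1+\frac{\nu\lambda}8,\qquad P(d)=7d^2+\frac\nu8(1+2d),\qquad [e]_M^2=e^\top w(M)e.$$

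By (5),

$$\mathbb E\,[\Xi_te]_M^2\le c\|e\|^2\quad\text{for every fixed } e. \tag{7}$$

For $\lambda\in[0,1]$ and $d\ge0$, we have $7(\lambda d)^2\exp(-2\lambda d)\le1$ and $\lambda(1+2d)\le\exp(2\lambda d)$. Therefore

$$\lambda^2\exp(-2\lambda d)\le \frac{w(\lambda)}{P(d)}. \tag{8}$$

Given steps $h_1,\dots,h_T\ge0$, put for $0\le i<j\le T+1$

$$d_{ij}=\sum_{i<u<j}h_u,\qquad \omega_{ij}=\frac1{P(d_{ij})},$$

and define recursively

$$\Gamma_{ij}=\omega_{ij}+\sum_{i<u<j}\omega_{iu}\,ch_u^2\,\Gamma_{uj},\qquad \Lambda_i=1+\sum_{i<u\le T}\omega_{iu}\,ch_u^2\,\Lambda_u. \tag{9}$$

Thus $\Gamma_{ij}$ is a sum over increasing chains from $i$ to $j$. Each edge $(u,u')$ contributes the factor $\omega_{uu'}$, and each interior vertex $u$ contributes $ch_u^2$. Similarly, $\Lambda_i$ is a sum over chains that start at $i$ and have a free end, so that

$$\Lambda_0=1+\sum_{u=1}^T\Gamma_{0u}\,ch_u^2. \tag{10}$$

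**Lemma 1** Let the first recursion in (4) start at time $i$ from a fixed vector $e_i$. For $i<j\le T+1$,

$$\mathbb E\|Me_{j-1}\|^2\le\Gamma_{ij}[e_i]_M^2. \tag{11}$$

If $i=0$, $d_{0,T+1}\ge1$ and $\Lambda_0\le10/9$, then also

$$\mathbb E[e_T]_M^2\le[e_0]_M^2. \tag{12}$$

**Proof.** Fix $j$, a function $\varphi\ge0$, and numbers $g_l$ such that $\varphi(\lambda)\exp(-2\lambda d_{lj})\le g_lw(\lambda)$ on $[0,1]$ for $l<j$. Define

$$G_l=g_l+\sum_{l<u<j}\omega_{lu}ch_u^2G_u,\qquad v_l(\lambda)=\varphi(\lambda)\exp(-2\lambda d_{lj})+\lambda^2\sum_{l<u<j}ch_u^2G_u\exp(-2\lambda d_{lu}).$$

By (8), $0\le v_l\le G_lw$. Moreover, $v_{j-1}=\varphi$ and

$$v_{l-1}(\lambda)=\exp(-2h_l\lambda)v_l(\lambda)+ch_l^2G_l\lambda^2.$$

Condition on $e_{l-1}=e$. From $\mathbb E\,\Xi_l=I$, (7) and $1-2h_l\lambda\le\exp(-2h_l\lambda)$ we get

$$\begin{aligned}\mathbb E\,e_l^\top v_l(M)e_l&=e^\top(I-2h_lM)v_l(M)e+h_l^2\,\mathbb E\,(\Xi_lMe)^\top v_l(M)(\Xi_lMe)\\&\le e^\top\exp(-2h_lM)v_l(M)e+ch_l^2G_l\|Me\|^2=e^\top v_{l-1}(M)e.\end{aligned}$$

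Iterating gives

$$\mathbb E\,e_{j-1}^\top\varphi(M)e_{j-1}\le e_i^\top v_i(M)e_i.$$

The choice $\varphi(\lambda)=\lambda^2$, $g_l=\omega_{lj}$ is admissible by (8) and gives $G_l=\Gamma_{lj}$. This proves (11).

Next take $j=T+1$, $\varphi=w$ and $g_l=1$, so that $G_l=\Lambda_l$. Put $d=d_{0,T+1}$. By (8), (9) and the monotonicity of $P$,

$$\frac{v_0(\lambda)}{w(\lambda)}\le\exp(-2\lambda d)+(\Lambda_0-1)\min\Big\{1,\frac{\lambda^2P(d)}{w(\lambda)}\Big\}.$$

If $\lambda d\ge1/8$, the right side is at most $\exp(-1/4)+1/9<1$. If $\lambda d<1/8$, then $d\ge1$ gives

$$\frac{\lambda^2P(d)}{w(\lambda)}\le7(\lambda d)^2+\lambda(1+2d)\le4\lambda d,$$

so the right side is at most $1-\lambda d+4\lambda d/9\le1$. Hence $v_0\le w$, which proves (12). □

From now on, $h_1,\dots,h_T$ is a Farey cycle. Attach the fractions $0/1$ and $1/1$ to the positions $0$ and $T+1$. The *rank* $r(u)$ of a position is the denominator of its fraction, or $\infty$ for a base step. We set $d_{ji}=d_{ij}$ and $\omega_{ji}=\omega_{ij}$.

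**Lemma 2** We have $d_{0,T+1}\ge4^{-\delta}H$. For every position $i$,

$$\sum_{\substack{i<u\le T\\ r(u)\ge r(i)}}ch_u^2\omega_{iu}\le\frac1{20},\qquad \sum_{\substack{1\le u<i\\ r(u)\ge r(i)}}ch_u^2\omega_{iu}\le\frac1{20}. \tag{13}$$

If $i<u<j$ and $r(u)\ge\max\{r(i),r(j)\}$, then

$$\omega_{iu}\omega_{uj}\le\frac{12}5\,\omega_{ij}(\omega_{iu}+\omega_{uj}). \tag{14}$$

**Proof.** *Step 1: distances.* We claim that the steps strictly between two neighbors in $\mathcal F_Q$ with denominators $q,q'$ sum to at least

$$F(q,q')=\frac{H}{qq'(q+q')^{2\delta}}.$$

We use induction on the number of fractions between them. Put $r=q+q'$. If $r>Q$, the neighbors are consecutive, and the sum is at least $\tau Q^2/(qq')\ge F(q,q')$.

If $r\le Q$, split at the mediant, whose step is $4\delta Hr^{-2-2\delta}$. The inequality $(1+q/r)^{-2\delta}\ge1-2\delta q/r$ gives

$$F(q,r)\ge\frac{H}{q\,r^{1+2\delta}}-\frac{2\delta H}{r^{2+2\delta}},$$

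and likewise for $F(r,q')$. Adding these, we obtain

$$F(q,r)+4\delta Hr^{-2-2\delta}+F(r,q')\ge F(q,q').$$

This proves the claim. The case $q=q'=1$ gives $d_{0,T+1}\ge4^{-\delta}H$.

Now let position $i$ carry $a/q$, and let $u\ne i$ be a Farey step carrying $a'/r$ with $r\ge q$. Put $D=|a'q-ar|\ge1$. Divide the interval between the two fractions at the points of $\mathcal F_r$, and apply the claim to each piece. The interval has length $D/(qr)$, so $d_{iu}\ge H(2r)^{-2\delta}D/(qr)$. Hence

$$\frac{h_u}{d_{iu}}\le\beta\,\frac{q}{rD},\qquad \beta=4^{1+\delta}\delta. \tag{15}$$

Since $\nu\ge2$, we have $16^\delta<1.131$, $\nu\beta^2<0.0707$ and $\beta<0.19$.

*Step 2: proof of (13).* Consider one side of $i$. Farey steps contribute only if $r(i)=q$ is finite. The pair $(D,r)$ then determines $u$. Since $\gcd(a,q)=1$, each value of $D$ confines $r$ to one residue class modulo $q$. The sum of $q^2/r^2$ over the members $r\ge q$ of such a class is at most $\pi^2/6$. By (15) and $P(d)\ge7d^2$, the Farey steps contribute at most

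$$\frac{c\beta^2}7\Big(\frac{\pi^2}6\Big)^2<0.031.$$

The $(l+1)$-st base step on the given side has $d_{iu}\ge l\tau$. Splitting the integral at $\nu/2$ gives

$$\int_0^\infty\frac{\mathrm dx}{P(x)}\le\frac{4\log(1+\nu)}\nu+\frac2{7\nu}.$$

The base steps therefore contribute at most

$$c\tau^2\sum_{l\ge0}\frac1{P(l\tau)}\le\frac{9\tau}8\Big(8\tau+4\log(1+\nu)+\frac27\Big)<0.017.$$

The two contributions sum to less than $1/20$.

*Step 3: proof of (14).* Put $d=d_{iu}+d_{uj}$, so that $d_{ij}=d+h_u$. If $u$ is a Farey step, (15) applies on both sides and gives $h_u\le\beta d/2$. Then $P(d_{ij})\le(1+\beta/2)^2P(d)\le\frac65P(d)$. If $u$ is a base step, then

$$P(d+\tau)-P(d)=14d\tau+7\tau^2+\frac{\nu\tau}4\le28\tau P(d)\le\frac15P(d).$$

In both cases $P(d_{ij})\le\frac65P(d)\le\frac{12}5\big(P(d_{iu})+P(d_{uj})\big)$, which is (14). □

Inequality (14) is a "3G inequality" of the kind used to bound Neumann series in potential theory; see [15]. Here it is available only when the middle vertex has the largest rank, so we decompose chains by rank.

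**Lemma 3** Every Farey cycle satisfies

$$\Gamma_{0,T+1}\le2\omega_{0,T+1}\le\frac1{3H^2},\qquad \Lambda_0\le\frac{10}9,\qquad \sum_{u=1}^Tch_u^2\,\Gamma_{u,T+1}\le1.$$

**Proof.** Let $\Gamma^*_{ij}$ be the part of $\Gamma_{ij}$ coming from chains whose interior vertices all have rank at least $\max\{r(i),r(j)\}$. We prove $\Gamma^*_{ij}\le2\omega_{ij}$ by induction on $j-i$.

Split a chain with nonempty interior at its first interior vertex $u$ of least rank. Its two parts are counted in $\Gamma^*_{iu}$ and $\Gamma^*_{uj}$. Sum over $i<u<j$ with $r(u)\ge\max\{r(i),r(j)\}$. The induction hypothesis, (14) and (13) give

$$\Gamma^*_{ij}\le\omega_{ij}+4\sum_uch_u^2\,\omega_{iu}\omega_{uj}\le\Big(1+4\cdot\frac{12}5\cdot\frac2{20}\Big)\omega_{ij}\le2\omega_{ij}.$$

Both endpoints of the cycle have rank one, so $\Gamma_{0,T+1}=\Gamma^*_{0,T+1}$. By Lemma 2, $2\omega_{0,T+1}\le2\cdot16^\delta/(7H^2)\le1/(3H^2)$.

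Let $\Lambda_i^*$ be the part of $\Lambda_i$ coming from chains whose vertices all have rank at least $r(i)$. Split a nontrivial chain at the first vertex of least rank among those after $i$. This gives

$$\Lambda_i^*\le1+\sum_{\substack{i<u\le T\\ r(u)\ge r(i)}}\Gamma^*_{iu}\,ch_u^2\,\Lambda_u^*.$$

By (13) and downward induction on $i$, we get $\Lambda^*_i\le1+\frac1{10}\cdot\frac{10}9=\frac{10}9$. Since $\Lambda_0=\Lambda_0^*$, the second assertion follows.

Finally, $\omega_{0u}\ge\omega_{0,T+1}$ and (9) imply

$$\omega_{0,T+1}\sum_{u=1}^Tch_u^2\Gamma_{u,T+1}\le\Gamma_{0,T+1}-\omega_{0,T+1}\le\omega_{0,T+1}.\qquad\square$$

**Remark 1** The lemmas use only (5), the independence of the $\Xi_t$ and $M\succeq0$. They give $\mathbb E\|Me_T\|^2\le[e_0]_M^2/(3H^2)$ with no spectral gap. For fixed $\nu$, the average block Gauss–Seidel method alone therefore has a mean-square normal-equation residual $O(T^{-2-2\delta})$ after a cycle of length $T$, even for a rank-deficient matrix.

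We can now bound the error of the interlaced method.

**Theorem 1** Let $U$ have full column rank, let $V$ have full row rank, and let $s\ge2$. Run Algorithm 1 with $\alpha_t=h_t/\mu$, where $(h_t)$ is a prescribed concatenation of Farey cycles with horizons at least $2$. Suppose that iteration $t$ ends the $\ell$-th cycle, and that $g$ of these $\ell$ cycles have horizon at least $2K$. Then

$$\big(\mathbb E\|x_t-x_\star\|^2\big)^{1/2}\le3^{-g}\Big(\sqrt K\,\|x_0-x_\star\|+\frac{5\ell K^2}{\tau\|V\|}\|y_0-y_\star\|\Big). \tag{16}$$

In particular, let $x_0=0$, $y_0=0$ and $0<\varepsilon<1$. The following statements hold with absolute implied constants.

(i) If every cycle has order $Q_K=\lceil(2K/\tau)^{1/(2+2\delta)}\rceil$, then $\mathbb E\|x_t-x_\star\|^2\le\varepsilon\|x_\star\|^2$ at the end of a cycle with

$$t=O\Big(\big(K\log(1+\nu)\big)^{1/(1+\delta)}\log\frac K\varepsilon\Big).$$

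(ii) Let $l_0$ be the least positive integer for which the order $2^{l_0}$ has horizon at least $2$. In round $R=l_0,l_0+1,\dots$, run $\lceil4^{R-l}/l^2\rceil$ cycles of order $2^l$ for each $l=l_0,\dots,R$. This schedule depends only on $\mu$ and $\nu$. It satisfies the conclusion of (i) with an additional factor $O(\log^2K)$ in $t$.

**Proof.** Consider one cycle and number its iterations $1,\dots,T$. Since $H\ge2$, Lemma 2 gives $d_{0,T+1}\ge1$, so (12) applies by Lemma 3. Because $\nu\le K$,

$$w(\lambda)\le\tfrac98K^2\lambda^2\qquad(1/K\le\lambda\le1). \tag{17}$$

If $H\ge2K$, then (17), (11) and Lemma 3 give $\mathbb E[e_T]_M^2\le\frac3{32}\mathbb E[e_0]_M^2$. Put $\theta=1/3$ in this case and $\theta=1$ otherwise. Then

$$\mathbb E[e_T]_M^2\le\theta^2\,\mathbb E[e_0]_M^2. \tag{18}$$

The same estimate holds for the homogeneous part of the $z$-recursion.

Let $\Phi_u=(I-h_T\Xi'_TN)\cdots(I-h_{u+1}\Xi'_{u+1}N)$, with $\Phi_T=I$. By (4),

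$$z_T=\Phi_0z_0+\zeta,\qquad \zeta=\sum_{u=1}^Th_u\Phi_u\Xi'_ue_u.$$

For each $u$, the quantities $\Phi_u$, $\Xi'_u$ and $e_u$ are independent. Applying (11) and (7) to $N$ gives

$$\mathbb E\|h_uN\Phi_u\Xi'_ue_u\|^2\le ch_u^2\,\Gamma_{u,T+1}\,\mathbb E\|e_u\|^2.$$

The Minkowski and Cauchy–Schwarz inequalities, Lemma 3 and (11) now yield

$$\mathbb E\|N\zeta\|^2\le\sum_{u=1}^T\mathbb E\|e_u\|^2\le K^2\,\mathbb E[e_0]_M^2\sum_{u=1}^{T+1}\Gamma_{0u}.$$

Every step is at least $4\delta\tau$, so $ch_u^2\ge9\tau^2/128$. By (10) and Lemma 3,

$$\sum_{u=1}^{T+1}\Gamma_{0u}\le\frac{128}{81\tau^2}+\frac1{12}\le\frac2{\tau^2}.$$

Using (17) once more, we obtain

$$\big(\mathbb E[z_T]_N^2\big)^{1/2}\le\theta\big(\mathbb E[z_0]_N^2\big)^{1/2}+\frac{3K^2}{2\tau}\big(\mathbb E[e_0]_M^2\big)^{1/2}. \tag{19}$$

Return to the global numbering and iterate (18) and (19) over $\ell$ cycles. Each of the $\ell$ forcing terms carries all the factors $\theta$ except one. Hence

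$$\big(\mathbb E[z_t]_N^2\big)^{1/2}\le3^{-g}\Big([z_0]_N+\frac{9\ell K^2}{2\tau}[e_0]_M\Big).$$

We have $\|x_t-x_\star\|^2=z_t^\top Nz_t/(\mu\|V\|_F^2)$ and $\mu\|V\|_F^2\ge\|V\|^2$. On $[1/K,1]$ we also have $w(1)\lambda\le w(\lambda)\le Kw(1)\lambda$ and $w(\lambda)\le w(1)$. These inequalities give (16).

For zero initial vectors, $\|y_\star\|\le\|V\|\|x_\star\|$. The right side of (16) is then at most $6\ell K^2\tau^{-1}3^{-g}\|x_\star\|$.

In case (i), $g=\ell$, so $\ell=O(\log(K/\varepsilon))$ cycles suffice. Each has at most $2Q_K^2$ iterations by (6).

In case (ii), let $l=\lceil\log_2Q_K\rceil=O(\log K)$. By (6), round $R$ has at most $(\pi^2/3+8/3)4^R\le6\cdot4^R$ iterations. At its end, therefore, $\ell\le t\le8\cdot4^R$. If $R\ge l$, then also $g\ge4^{R-l}/l^2$. It suffices to take the first $R\ge l$ for which $4^{R-l}/l^2$ exceeds a large absolute constant times $\log(K/\varepsilon)$. Then $t=O(Q_K^2\,l^2\log(K/\varepsilon))$. □

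**Remark 2** The constant step of [5, Theorem 1] requires $\mu$. Schedule (ii) requires in addition only the sampling probabilities, which the method already uses. It needs no extra vectors and no extra products with $U$ or $V$. The bound concerns the ends of cycles, and the error may rise inside a cycle. We have not optimized the constants, so the improvement takes effect only for very large $K$.

## 4. Extremal examples

The examples in this section are analyzed exactly, and we report no numerical experiments. Put

$$\delta_*=\frac2\pi\arcsin\frac1{\sqrt\nu},\qquad \rho=\frac1{1+\delta_*},\qquad f(x)=\log(1-2x+\nu x^2).$$

For $\nu\ge2$ we have $2/(\pi\sqrt\nu)\le\delta_*\le1/\sqrt{2\nu}$ and $2/3\le\rho<1$. We need the following properties of $f$.

- It is negative exactly on $(0,2/\nu)$. It decreases up to $x=1/\nu$ and increases afterwards, with minimum $\log(1-1/\nu)\ge-\log2$.
- It is convex on $[0,2/\nu]$, since $f''$ has the sign of $2\nu-4+2\nu x(2-\nu x)$. In particular, $f(x)\ge-2x$ for all $x\ge0$.
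- It satisfies $xf'(x)\le3$ for all real $x$, since $\nu x^2-4x+3>0$.

Moreover,

$$\int_0^\infty f(x)x^{-\rho-1}\,\mathrm dx=0. \tag{20}$$

To see this, use the classical Mellin integral

$$\int_0^\infty\log(1+zx)x^{-\rho-1}\,\mathrm dx=\frac{\pi z^\rho}{\rho\sin\pi\rho}\qquad(|\arg z|<\pi,\ 0<\rho<1).$$

For $z=-1+\mathrm i\sqrt{\nu-1}$ we have $f(x)=2\operatorname{Re}\log(1+zx)$ and $\rho\arg z=\pi/2$, so the real part vanishes. This computation is standard for entire functions with zeros on rays [16].

**Example 1** Fix an integer $s\ge2$ and a number $K\ge s$. Put $\vartheta=s/K$, $L=\lceil K^2\rceil$ and $\lambda_l=\vartheta^{l/L}$ for $0\le l\le L$. Let $D$ be block diagonal with $s$ copies of $\operatorname{diag}(\sqrt{\lambda_0},\dots,\sqrt{\lambda_L})$, partitioned accordingly. With $\mathbf 1$ the all-ones vector, take

$$U=\begin{pmatrix}D\\0\end{pmatrix},\qquad V=D,\qquad b=\begin{pmatrix}D^2\mathbf 1\\1\end{pmatrix},$$

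where $U$ has one zero row. This system is inconsistent, and $x_\star=\mathbf 1$. Its parameters in (3) are $\mu=1/\sum_l\lambda_l$, $\nu=s$ and the given $K$.

Start from $y_0=y_\star$ and $x_0=0$, so that $y_t=y_\star$ for all $t$. Put $\eta_t=\mu\alpha_t/s$. A coordinate of $x_t-x_\star$ belonging to $\lambda_l$ is multiplied by $1-s\eta_t\lambda_l$ with probability $1/s$ and is otherwise unchanged. Hence

$$\mathbb E\|x_t-x_\star\|^2=s\sum_{l=0}^L\exp\Big(\sum_{u=1}^tf(\eta_u\lambda_l)\Big). \tag{21}$$

A constant step converges only if $0<\eta<2/s$, because $\lambda_0=1$. The factor at $\lambda_L=\vartheta$ then exceeds $1-4/K$. The next theorem covers all schedules, including those tuned to this system.

**Theorem 2** In Example 1, every deterministic real sequence $(\alpha_t)$ satisfies

$$\mathbb E\|x_t-x_\star\|^2\ge\frac{1}{2K^2}\exp(-20\,tK^{-\rho})\,\|x_\star\|^2\qquad\text{for all }t\ge0.$$

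**Proof.** We first show that for every real $\eta$,

$$f(\eta\vartheta)+(1-\rho)\vartheta^\rho\int_\vartheta^1f(\eta\lambda)\lambda^{-\rho-1}\,\mathrm d\lambda+4\vartheta^\rho f(\eta)\ge-\frac{18\vartheta^\rho}{\nu}. \tag{22}$$

For $\eta\le0$ the left side is nonnegative, so let $\eta>0$. For every $x>0$,

$$f(x)\ge(1-\rho)x^\rho\int_0^xf(u)u^{-\rho-1}\,\mathrm du.$$

For $x\le2/\nu$ this follows from the convexity bound $f(u)\le uf(x)/x$. For $x>2/\nu$ the left side is positive, and the integral is negative by (20). Taking $x=\eta\vartheta$ and using (20) again, we get

$$f(\eta\vartheta)+(1-\rho)\vartheta^\rho\int_\vartheta^\infty f(\eta\lambda)\lambda^{-\rho-1}\,\mathrm d\lambda\ge0.$$

Thus (22) follows once we prove

$$S(\eta):=(1-\rho)\int_1^\infty f(\eta\lambda)\lambda^{-\rho-1}\,\mathrm d\lambda\le4f(\eta)+\frac{18}\nu.$$

Suppose $\eta\le2$. By (20) and $f(x)\ge-2x$,

$$S(\eta)=-(1-\rho)\int_0^1f(\eta\lambda)\lambda^{-\rho-1}\,\mathrm d\lambda\le2\eta\le4\log(1+\eta).$$

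Since $3\eta-\nu\eta^2\le9/(4\nu)$ and $\exp f(\eta)\ge1/2$, we have $1+\eta\le(1+\frac9{2\nu})\exp f(\eta)$. This gives the required bound.

Suppose $\eta>2$. Then $f(\eta)\ge\log5>1$, and $f(\eta\lambda)\le f(\eta)+3\log\lambda$ for $\lambda\ge1$. Consequently

$$S(\eta)\le\frac{1-\rho}\rho f(\eta)+\frac{3(1-\rho)}{\rho^2}\le\frac{f(\eta)}2+\frac94\le4f(\eta).$$

This completes the proof of (22).

The left side of (22) is the integral of $\lambda\mapsto f(\eta\lambda)$ against a positive measure on $[\vartheta,1]$. This measure does not depend on $\eta$ and has mass at least one. Summing over $\eta_1,\dots,\eta_t$, we find $\lambda\in[\vartheta,1]$ with

$$\sum_{u=1}^tf(\eta_u\lambda)\ge-\frac{18t\vartheta^\rho}{\nu}\ge-18tK^{-\rho}.$$

Round $\lambda$ down to the nearest $\lambda_l$. Since $xf'(x)\le3$, each term decreases by at most $3(\log K)/L\le2K^{-\rho}$. The theorem now follows from (21) and $\|x_\star\|^2=s(L+1)\le2sK^2$. □

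**Example 2** Call the factors *block orthogonal* if $U_i^\top U_j=0$ and $V_iV_j^\top=0$ for $i\ne j$. This class contains Example 1 and the Type I test matrices of [5]. On this class the exponent of Theorem 2 is attained.

**Theorem 3** Let $U$ and $V$ be block orthogonal, of full column and row rank respectively, and let $s\ge2$. There is a periodic deterministic schedule, depending only on $\mu$, $\nu$ and $K$, for which Algorithm 1 satisfies

$$\limsup_{t\to\infty}\big(\mathbb E\|x_t-x_\star\|^2\big)^{1/t}\le\exp\Big(-\frac{K^{-\rho}}{6\sqrt\nu}\Big).$$

**Proof.** Put $a_l=3Kl^{-1/\rho}$ and $R=\lceil K^\rho\rceil$. One period of $(h_t)$ consists of $a_2,\dots,a_R$, followed by $\lceil6K^\rho/\delta_*\rceil$ steps of size one. Its length $T$ is at most $(2+3\pi\sqrt\nu)K^\rho\le11\sqrt\nu K^\rho$.

The matrix $M$ has an orthonormal eigenbasis in which each vector is supported on one block. An eigenvalue $\lambda$ from block $j$ lies in $[1/K,p_j]$ by (5). A step $h$ multiplies the mean square of the corresponding error component by $1-2h\lambda+h^2\lambda^2/p_j$. This is at most $\exp f(h\lambda)$, and at most $\exp(-\lambda)$ when $h=1$.

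We have $\sum_{l>R}a_l\le3K^\rho/\delta_*$ and $f(x)\ge-2x$. So the logarithm of the factor for one period is at most

$$\sum_{l=2}^Rf(a_l\lambda)-2\lambda\sum_{l>R}a_l\le\sum_{l\ge2}\psi(l),\qquad \psi(u)=f(3K\lambda u^{-1/\rho}).$$

By (20), $\int_0^\infty\psi=0$. The function $\psi$ decreases on an interval containing $(0,1]$, and then increases by a total of at most $\log2$. Therefore

$$\sum_{l\ge2}\psi(l)\le\log2+\int_1^\infty\psi=\log2-\int_0^1\psi\le\log2-f(3)\le\log\frac2{13}.$$

The same argument applies to $N$.

Let $Y_\ell$ and $Z_\ell$ be the root mean squares of $\|e_{\ell T}\|$ and $\|z_{\ell T}\|$, and put $\theta=\sqrt{2/13}$. By (4), $Y_{\ell+1}\le\theta Y_\ell$ and $Z_{\ell+1}\le\theta Z_\ell+CY_\ell$, where $C$ is finite and independent of $\ell$. Hence $Y_\ell+Z_\ell=O((\ell+1)\theta^\ell)$. Within a period the pair $(e_t,z_t)$ grows by at most a fixed factor. The upper limit is therefore at most $(2/13)^{1/T}$, and $\log(13/2)/11>1/6$ gives the result. □

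## 5. Conclusion

For full-rank factors and any fixed partition into at least two blocks, Farey step sizes make the mean-square iteration count of the BRGS-RK method sublinear in $K$. The smallest singular values need not be known. For $s$ equiprobable blocks, the best worst-case exponent of $K$ over prescribed schedules lies between

$$\Big(1+\frac2\pi\arcsin\frac1{\sqrt s}\Big)^{-1}\qquad\text{and}\qquad\Big(1+\frac1{16\sqrt s}\Big)^{-1},$$

so it is $1-\Theta(s^{-1/2})$. The first value is exact for block orthogonal factors. We have not determined whether it is exact for all factors. Our lower bound also does not cover step sizes that depend on the sampled blocks or on the residual, or the greedy method of [5].
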